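\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof:}\par\noindent\ignorespaces}
{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Def}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\dom}{dom}

\title{\textbf{A Short Proof of Linear Convergence\\ under Quartic Regularity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Nesterov's theorem that a damped Newton
method with quartic regularization converges globally and linearly on convex
quartic regular problems. On each segment, we split the second derivative of the
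smooth part of the objective into a perfect square and a nonnegative remainder.
The square is integrated exactly, and the remainder is compared with one
parabola. The proof covers composite problems, arbitrary norms, and all
parameter values of the original theorem, with a slightly better constant. It
also shows that the original complexity bound can be attained without knowing
the lower bound on the fourth derivative.
\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.}
The global analysis of the cubically regularized Newton method \cite{NP} is
based on a bound for the third derivative of the objective. For convex
functions, the third derivative is itself controlled by the second and the
fourth ones \cite{Tensor}, so second-order methods can also be studied under
assumptions on the fourth derivative alone. Nesterov \cite{QR} called a function
{\em quartic regular} if its fourth derivative along any direction $h$ lies
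between $\mu\|h\|^4$ and $L\|h\|^4$. His main result, Theorem~7 in
\cite{QR},\footnote{All numbering and all comparisons refer to the 2022 preprint
of \cite{QR}.} gives an explicit global linear rate for a quartically
regularized damped Newton method on convex problems of this type. For a suitable
damping parameter, the method reaches accuracy $\epsilon$ in
$O\big((L/\mu)^{1/3}\ln\frac1\epsilon\big)$ iterations.

Several later papers are close to this result. Doikov, Mishchenko and Nesterov
\cite{DMN} obtain a linear rate for functions that are uniformly convex of
degree four and have Lipschitz continuous third derivative. They work in a
Euclidean norm and analyze a different method, regularized by a power of the
gradient norm. Cartis and Zhu \cite{CZ} use quadratic models with quartic
regularization for nonconvex polynomial subproblems, and Dragomir and Nesterov
\cite{DrN} treat convex quartic problems by gradient methods. For the theorem of
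\cite{QR} itself, we know of no proof other than the original one.

The difficult part of that proof is a lower bound for the growth of the function
(Theorem~6 in \cite{QR}). There, the fourth derivative is integrated against a
piecewise cubic kernel that changes sign, so $L$ has to be used on one part of
the interval and $\mu$ on the other. This requires finding the roots of the
kernel, integrating its negative part, and estimating the resulting radicals
through several substitutions. The rate is then derived from the convexity of
the optimal value of a parametric auxiliary problem.

Our main observation is that the two constants can be separated before
integrating. On a segment, the second derivative of the function is nonnegative
and {\em strongly convex}. Hence it lies above a perfect square centered at its
own minimizer. This square is explicit, and it accounts for the whole gain from
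$\mu$. The remainder is nonnegative, and its curvature is bounded above in terms
of $L-\mu$, so it can be compared with a single parabola. The same comparison
gives the upper bound for the growth. Thus the sign-changing kernel and all
estimates connected with it disappear. The parametric problem is not needed
either.

The individual tools are familiar. Subtracting a quadratic from a strongly
convex function is a standard device (see the proof of Theorem~2.1.12 in
\cite{Lect}), and comparison with a parabola is the classical way to bound the
error of linear interpolation. As in \cite{Tensor,QR}, the upper bound rests on
the nonnegativity of the Hessian at a point behind the current one. In the last
step, we evaluate the model at a convex combination of the current point and a
comparison point, as in \cite{NP,DN}. Our contribution is the use of the
splitting to obtain the lower bound without any loss in the constants.

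\vspace{1ex}\noindent{\bf Contents.}
In Section~\ref{sc-Growth}, we prove the two bounds for the growth of quartic
regular functions. In Section~\ref{sc-Rate}, we recall the method and deduce the
main theorem. These two sections form the complete proof, which uses only
Taylor's formula and the definition of convexity. Section~\ref{sc-App} contains
some applications, including a complexity bound that does not require tuning the
method to $\mu$.

\vspace{1ex}\noindent{\bf Notation.}
Throughout, $\E$ is a finite-dimensional real vector space with an arbitrary
norm $\|\cdot\|$. We write $D^pf(x)[h]^p$ for the $p$th derivative of $f$ at $x$
along $h$, and
\[
\beta(x,y)\;\Def\; f(y)-f(x)-\la\nabla f(x),y-x\ra .
\]
For a continuous function $u$ on $[0,1]$, we put
\[
J(u)\;\Def\;\int_0^1(1-t)\,u(t)\,dt .
\]
In particular, $J(1)=\frac12$, $J(t)=\frac16$, and $J(t^2)=\frac1{12}$.

\section{Growth of quartic regular functions}\label{sc-Growth}

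We study the composite problem
\begin{equation}\label{prob}
F^*\;=\;\inf_{x\in\dom\psi}\Big[\,F(x)=f(x)+\psi(x)\,\Big],
\end{equation}
where $\psi$ is proper, closed and convex, and $f$ belongs to the following
class from \cite{QR}.

\begin{definition}
Let $f$ be four times continuously differentiable on an open convex set
$\dom f\subseteq\E$. Let $S$ be a convex set such that
$S_{1/2}\Def\{x-\frac12(y-x):\,x,y\in S\}$ is contained in $\dom f$. We say that
$f$ is {\em quartic regular} on $S$ with parameters $0\le\mu\le L$ if, for all
$h\in\E$,
\[
D^4f(x)[h]^4\ge\mu\|h\|^4\quad(x\in S),\qquad
D^4f(x)[h]^4\le L\|h\|^4\quad(x\in S_{1/2}).
\]
\end{definition}

The next assumption is in force for the rest of the paper.

\begin{assumption}
The function $f$ is convex, and it is quartic regular on a set
$S\supseteq\dom\psi$ with parameters $0<\mu\le L$.
\end{assumption}

We begin with the comparison argument in one variable.

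\begin{lemma}\label{lm-Par}
Let $b\ge0$, and let $u\in C^2[-b,1]$ satisfy $u\ge0$ and $u''\le K$. Then
\begin{align}
J(u)&\;\ge\;\frac s3\,u(0)-\frac{s^3}{24}\,K,&& 0\le s\le1,\label{eq-JLow}\\
J(u)&\;\le\;\frac{3\gamma+1}{6\gamma}\,u(0)+\frac{1+2\gamma}{24}\,K,
&& 0<\gamma\le b.\label{eq-JUp}
\end{align}
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. For nonzero $s\in[-b,1]$, consider the parabola
\[
p_s(t)\;=\;\Big(1-\frac ts\Big)\Big(u(0)-\frac12Kst\Big),\qquad p_s''=K .
\]
The function $u-p_s$ is concave, vanishes at $0$, and is nonnegative at $s$.
Therefore $u\ge p_s$ between $0$ and $s$, and $u\le p_s$ on the opposite side
of $0$. For $s>0$, using first $u\ge0$, we get
\[
J(u)\;\ge\;\int_0^s\Big(1-\frac ts\Big)u(t)\,dt
\;\ge\;\int_0^s\Big(1-\frac ts\Big)p_s(t)\,dt
\;=\;\frac s3\,u(0)-\frac{s^3}{24}\,K .
\]
For $s=-\gamma$, we get
$J(u)\le J(p_{-\gamma})=\big(\frac12+\frac1{6\gamma}\big)u(0)
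+\big(\frac1{24}+\frac{\gamma}{12}\big)K$.
\end{proof}

Define
\begin{equation}\label{def-Kappa}
\kappa(\gamma)\;\Def\;1-2\gamma-\frac18\Big(\frac L\mu-1\Big)
\Big(\frac{3\gamma-1}{\gamma}\Big)^3 .
\end{equation}
In \cite{QR}, this function has the factor $\frac{16}{125}$ in place of
$\frac18=\frac{16}{128}$. Thus, for $\gamma\ge\frac13$, our $\kappa(\gamma)$ is
at least as large as the original one.

\begin{theorem}\label{th-Growth}
Let $x,y\in S$, $h=y-x$, and $\gamma\in[\frac13,\frac12]$. Then
\begin{align}
\beta(x,y)&\;\le\;\frac{3\gamma+1}{6\gamma}\,D^2f(x)[h]^2
+\frac{1+2\gamma}{24}\,L\|h\|^4,\label{eq-Up}\\
\beta(x,y)&\;\ge\;\frac{3\gamma-1}{6\gamma}\,D^2f(x)[h]^2
+\frac{\kappa(\gamma)}{24}\,\mu\|h\|^4.\label{eq-Low}
\end{align}
\end{theorem}
\begin{proof}
Put $g(t)=D^2f(x+th)[h]^2$, $m=\mu\|h\|^4$, and $M=L\|h\|^4$. Taylor's formula
gives $\beta(x,y)=J(g)$. The convex set $S_{1/2}$ contains both $x-\frac12h$ and
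$y$. Hence $g\ge0$ and $g''\le M$ on $[-\frac12,1]$, and (\ref{eq-Up}) is
inequality (\ref{eq-JUp}) for $u=g$.

Let $c$ be a minimizer of $g$ on $[0,1]$. For $t\in[0,1]$, we have $g(c)\ge0$,
$g'(c)(t-c)\ge0$, and $g''(t)\ge m$. Therefore
\[
g(t)\;\ge\;v(t)\;\Def\;\frac m2(t-c)^2,\qquad t\in[0,1].
\]
Take $s=\frac{3\gamma-1}{2\gamma}\in[0,\frac12]$, so that
$\frac s3=\frac12-\frac1{6\gamma}$. We apply (\ref{eq-JLow}) to $u=g-v$, with
$b=0$ and $K=M-m$, and we integrate $v$ directly:
\begin{align*}
J(u)-\frac s3\,u(0)&\;\ge\;-\frac{s^3}{24}\,(M-m),\\
J(v)-\frac s3\,v(0)&\;=\;\frac m{24}\Big(1-4c+\frac{2c^2}{\gamma}\Big)
\;\ge\;\frac m{24}\,(1-2\gamma).
\end{align*}
The last inequality holds because $(c-\gamma)^2\ge0$. The sum of these two lines
is (\ref{eq-Low}).
\end{proof}

\section{Linear rate of convergence}\label{sc-Rate}

The method of \cite{QR} minimizes the upper model given by (\ref{eq-Up}). For a
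fixed $\gamma\in[\frac13,\frac12]$, denote
\begin{align*}
\rho_x(h)&\;=\;\frac{3\gamma+1}{6\gamma}\,D^2f(x)[h]^2
+\frac{1+2\gamma}{24}\,L\|h\|^4,\\
\hat F_x(y)&\;=\;f(x)+\la\nabla f(x),y-x\ra+\rho_x(y-x)+\psi(y).
\end{align*}
\begin{equation}\label{met}
\begin{array}{|c|}
\hline\\[-1ex]
\mbox{\bf Quartic Regularization of Newton Method \cite{QR}}\\[1.5ex]
\hline\\[-1ex]
\begin{array}{l}
\mbox{{\bf Input.} A point $x_0\in\dom\psi$ and the parameter $\gamma$.}\\[1.5ex]
\mbox{{\bf Step $k\ge0$.} Let $x_{k+1}$ be any minimizer of $\hat F_{x_k}$ on
$\dom\psi$.}
\end{array}\\[-1ex]
\\
\hline
\end{array}
\end{equation}
Such a minimizer exists, since $\hat F_{x_k}$ is closed and coercive.

We can now prove the main theorem. By the comment after (\ref{def-Kappa}), it
applies to every pair $(\gamma,\alpha)$ allowed by Theorem~7 in \cite{QR}.

\begin{theorem}\label{th-Main}
Let $\gamma\in(\frac13,\frac12)$, $\kappa(\gamma)\ge0$, and
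\begin{equation}\label{eq-Alpha}
0\;<\;\alpha\;\le\;\min\bigg\{\frac{3\gamma-1}{3\gamma+1},\;
\Big[\frac{\mu\,\kappa(\gamma)}{L(1+2\gamma)}\Big]^{1/3}\bigg\}.
\end{equation}
Then the iterates of method (\ref{met}) satisfy
\begin{equation}\label{eq-Rate}
F(x_k)-F^*\;\le\;(1-\alpha)^k\big(F(x_0)-F^*\big),\qquad k\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $x=x_k$, $y\in\dom\psi$, and $h=y-x$. By (\ref{eq-Alpha}), each of the two
terms of $\frac1\alpha\rho_x(\alpha h)$ is at most the corresponding term on the
right-hand side of (\ref{eq-Low}). Thus
\begin{equation}\label{eq-Key}
\rho_x(\alpha h)\;\le\;\alpha\,\beta(x,y).
\end{equation}
Since $\alpha<1$ and $\psi$ is convex, it follows that
\begin{equation}\label{eq-Step}
\begin{aligned}
F(x_{k+1})&\;\stackrel{(\ref{eq-Up})}{\le}\;\hat F_x(x_{k+1})
\;\le\;\hat F_x(x+\alpha h)\\
&\;\stackrel{(\ref{eq-Key})}{\le}\;f(x)+\alpha\la\nabla f(x),h\ra
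+\alpha\beta(x,y)+(1-\alpha)\psi(x)+\alpha\psi(y)\\
&\;\;=\;\;(1-\alpha)F(x_k)+\alpha F(y).
\end{aligned}
\end{equation}
Taking the infimum in $y$, we get $F(x_{k+1})-F^*\le(1-\alpha)(F(x_k)-F^*)$.
\end{proof}

\section{Applications}\label{sc-App}

Let $q=\mu/L$. To obtain an explicit complexity bound, \cite{QR} tunes the
method to $q$. The parameter and the resulting rate are
\[
\gamma_*\;=\;\frac1{3\big(1-\frac3{11}q^{1/3}\big)}\;\in\;
\Big(\frac13,\frac{11}{24}\Big],\qquad
\alpha_*\;=\;\frac{3q^{1/3}}{22-3q^{1/3}}\;\le\;\frac3{19}\,q^{1/3}.
\]
However, the chain (\ref{eq-Step}) uses the lower bound only through
(\ref{eq-Key}). So the parameter in (\ref{eq-Low}) may differ from the parameter
of the method, and the tuning can be moved into the proof. Since
$\frac4{25}>\frac3{19}$, the next statement contains the rate $\alpha_*$.

\begin{theorem}\label{th-Free}
For every $\gamma\in[\frac13,\frac12]$, method (\ref{met}) satisfies
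(\ref{eq-Rate}) with $\alpha=\frac4{25}\,q^{1/3}$.
\end{theorem}
\begin{proof}
It suffices to check (\ref{eq-Key}). Put $a=\frac4{25}$, so that
$\alpha^3L=a^3\mu$. For $\gamma\in[\frac13,\frac12]$, we have
\[
\frac1\alpha\,\rho_x(\alpha h)\;\le\;\alpha\,D^2f(x)[h]^2
+\frac{2a^3}{24}\,\mu\|h\|^4 .
\]
We use (\ref{eq-Low}) with $\tau=\frac1{3-6\alpha}\in(\frac13,\frac12)$ in place
of $\gamma$. Then $\frac{3\tau-1}{6\tau}=\alpha$, and we only need
$\kappa(\tau)\ge2a^3$. Since
$1-2\tau=\frac{1-6\alpha}{3-6\alpha}\ge\frac13-2\alpha$ and
$q^{1/3}\le1-\frac13(1-q)$, we get
\begin{align*}
\kappa(\tau)&\;\ge\;\frac13-2aq^{1/3}-27a^3(1-q)\\
&\;\ge\;\frac13-2a-\Big(27a^3-\frac{2a}3\Big)(1-q)
\;\ge\;\frac1{75}-\frac1{250}.
\end{align*}
The last number exceeds $0.009$, while $2a^3=0.008192$.
\end{proof}

Thus, for example with $\gamma=\frac12$, the method does not use $\mu$, and it
ensures $F(x_k)-F^*\le\epsilon$ as soon as
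\[
k\;\ge\;\frac{25}{4}\Big(\frac L\mu\Big)^{1/3}\ln\frac{F(x_0)-F^*}{\epsilon}.
\]
The corresponding bound in \cite{QR}, for $\gamma=\gamma_*$, has the factor
$\frac{22}3$ in place of $\frac{25}4$.

The sharper rates of \cite{QR} for quartic polynomials (Theorems~3 and~4 there)
follow from the same splitting. If $f$ is such a polynomial, then $g''$ is a
constant, which is at least $\mu\|h\|^4$. In the proof of (\ref{eq-Low}), we can
then take $m=M=g''$. Hence Theorems~\ref{th-Growth} and~\ref{th-Main} hold with
$1-2\gamma$ in place of $\kappa(\gamma)$.

Finally, the stopping rule of \cite[Theorem~8]{QR} is also preserved. Let
$\ell(x)$ be the minimal value of the model obtained from $\hat F_x$ by
replacing $\rho_x(h)$ with the right-hand side of (\ref{eq-Low}). Then
$\ell(x)\le F^*$. Under the conditions of Theorem~\ref{th-Main}, we proved
(\ref{eq-Key}) with this right-hand side in place of $\beta(x,y)$. So the
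argument in (\ref{eq-Step}) gives
$F(x_{k+1})\le(1-\alpha)F(x_k)+\alpha\ell(x_k)$. Following \cite{QR}, put
$\xi_0=\ell(x_0)$ and $\xi_{k+1}=\max\{\xi_k,\ell(x_k)\}$. Then
\[
F(x_{k+1})-\xi_{k+1}\;\le\;(1-\alpha)\big(F(x_k)-\xi_{k+1}\big)
\;\le\;(1-\alpha)\big(F(x_k)-\xi_k\big).
\]
Hence the computable gap $F(x_k)-\xi_k$, which bounds $F(x_k)-F^*$ from above,
decreases at the same linear rate.

\end{document}
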